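\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Volterra Terms Suffice: A Simpler Proof of Strictness for Two Predator--Prey CLFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krstic recently gave explicit strict control Lyapunov functions (CLFs), on the open positive quadrant, for two unit-coefficient predator--prey models under positive feedback that is affine in the predator. In one model only the predator is harvested. In the other both species are, with a gain $\varepsilon\in(0,1)$. Each model has its own proof. The second proof rests on an auxiliary function, which is found by solving a crossterm-cancellation equation and whose sign then needs a separate argument.

This note proves both theorems, for the same functions and the same gains, by one argument. Each CLF turns out to be a sum of Volterra terms evaluated at monomials in the states. Its sign is then visible, and its derivative comes from one polynomial identity. We also show that the auxiliary function can be dropped: three Volterra terms make a strict CLF for both models, and the derivative takes one step. Finally, we determine all $C^1$ functions of the prey that make Krstic's second Lyapunov function nonincreasing when put in place of the auxiliary one.
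\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo} theorems of Krstic \cite[Thms.~1 and 2]{K} are the subject of this note. They treat a predator--prey pair under predator-only and under simultaneous harvesting. In either case the classical Volterra function sees dissipation only in the predator. The theorems add a second function that sees it in the prey, so that the sum is strict and no invariance principle is needed.

The second function in \cite{K} has two parts. One is a Volterra term in a predator-to-prey ratio. The other is a function $\Pi$ of the prey, designed to cancel a crossterm. For simultaneous harvesting, $\Pi$ is obtained by integrating a differential equation, and its sign is read from an integral remainder formula. How much of this does the result need?

Earlier strictifications for population models are heavier. They include the general constructions under LaSalle conditions in \cite{MM} and the Matrosov construction for predator-only harvesting in \cite{MK}. The SIR model is treated in \cite{Ito}. The sequel \cite{K2} uses the ratio-based function of \cite{K} for inverse optimal control and leaves simultaneous harvesting aside. Two other works are close in their choice of functions. Karafyllis \cite{Kar} multiplies an affine function of the populations by a monomial, and obtains a derivative whose sign is decided by a parameter-dependent matrix. Wang, Shao, and Dai \cite{WSD} correct the three-species Volterra function by a function of a linear combination of two logarithmic coordinates. They determine signs by monotonicity and conclude with LaSalle's principle.

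\textbf{What becomes simpler?}
\begin{enumerate}
\item Theorem~\ref{thm:main} proves both results of \cite{K} at once, with the functions, domain, and gains unchanged. The key is to split $\Pi$ into two Volterra terms. The cancellation equation, its integration, and the remainder formula then disappear, and the only calculus left is the logarithmic derivative of a monomial. The proofs in \cite{K} are already brief on the page, since they report the derivatives without deriving them. The saving is in what a reader has to check, and here all of it is written out.

\item Theorem~\ref{thm:short} gives a smaller strict CLF for the same two feedbacks, with no $\Pi$ at all. The crossterm need not be canceled, because it can be given the right sign.
\end{enumerate}

The ratio coordinate is taken from \cite{K}. Adding a second energy in a shifted variable is an old device for damped oscillators, where the shifted variable is Li\'enard's \cite{Lie}. It is also the device of \cite{KK}, which \cite{K} names as its inspiration. What we add is the splitting of $\Pi$, and the observation that for these models the second energy can simply be a copy of the first. No proof below relies on a lemma from any of these works.

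\underline{Organization.} Section~\ref{sec:form} sets up the two models. Section~\ref{sec:main} proves the theorems of \cite{K}, and Section~\ref{sec:short} gives the smaller CLF. Section~\ref{sec:bonus} finds all admissible prey terms and recovers the two remaining theorems of \cite{K}.

\section{Problem Formulation}
\label{sec:form}

Let $X>0$ be the prey, $Y>0$ the predator, and $U$ the harvesting rate. The model with predator-only harvesting is
\begin{equation}
\label{eq:P}
\dot X=(1-Y)X,\qquad \dot Y=(X-U)Y,
\end{equation}
with the feedback $U=Y$. The model with simultaneous harvesting is
\begin{equation}
\label{eq:S}
\dot X=(2-Y-U)X,\qquad \dot Y=(X-U)Y,
\end{equation}
with the feedback $U=1+\varepsilon(Y-1)$, $\varepsilon\in(0,1)$. Both feedbacks are positive, and both closed loops have the form
\begin{equation}
\label{eq:cl}
\frac{\dot X}{X}=a(1-Y),\qquad \frac{\dot Y}{Y}=X-1-\varepsilon(Y-1).
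\end{equation}
We refer to them as
\begin{align*}
&\text{case (P):}\quad a=\varepsilon=1,\\
&\text{case (S):}\quad a=1+\varepsilon,\quad \varepsilon\in(0,1).
\end{align*}

A $C^1$ function on $\{X,Y>0\}$ is \emph{strict} for \eqref{eq:cl} if it is positive definite at $(1,1)$, it is radially unbounded (its sublevel sets are compact in the open quadrant), and its derivative along \eqref{eq:cl} is negative at every point other than $(1,1)$. In cases (P) and (S) this is what \cite{K} calls a strict CLF.

We call $\dot S/S$ the \emph{growth rate} of a positive quantity $S$. Growth rates add under multiplication. The Volterra term
\begin{equation}
\Psi(S)=S-1-\ln S
\end{equation}
vanishes at $S=1$, is positive elsewhere, and tends to infinity as $S\to0$ or $S\to\infty$. Its derivative is
\begin{equation}
\label{eq:rule}
\frac{d}{dt}\Psi(S)=(S-1)\,\frac{\dot S}{S}.
\end{equation}
In particular, a positive combination of Volterra terms of monomials $X^pY^q$ is positive definite and radially unbounded whenever it includes $\Psi(X)$ and $\Psi(Y)$.

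Throughout the note we write
\begin{equation}
\alpha=\frac{\varepsilon}{a},\qquad A=X^{-\alpha},\qquad Z=AY.
\end{equation}
By \eqref{eq:cl},
\begin{equation}
\label{eq:rates}
\frac{\dot A}{A}=\varepsilon(Y-1),\qquad \frac{\dot Z}{Z}=X-1.
\end{equation}
Since $\alpha>0$,
\begin{equation}
\label{eq:sign}
(X-1)(A-1)<0\qquad\text{for } X\neq1.
\end{equation}

\section{Krstic's CLFs for Both Harvesting Models at Once}
\label{sec:main}

We start from the non-strict function
\begin{equation}
V_1=\Psi(X)+a\Psi(Y).
\end{equation}
By \eqref{eq:rule}, its two terms produce the crossterms $\mp a(X-1)(Y-1)$, which cancel and leave
\begin{equation}
\label{eq:V1dot}
\dot V_1=-a\varepsilon(Y-1)^2.
\end{equation}

\begin{theorem}[{\cite[Thms.~1 and 2]{K}}]
\label{thm:main}
Let $V_2=\Pi(X)+\Psi(Y/X^{\alpha})$, where $\Pi(X)=\Psi(1/X)$ in case (P) and
\begin{equation}
\label{eq:Pi}
\Pi(X)=\frac{1}{X^{\alpha}}\left[X-1-\frac{X^{\alpha}-1}{\alpha}\right]
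\end{equation}
in case (S).\footnote{This is the closed form used in \cite[(24)]{K}. The integral printed in the second line of \cite[(23)]{K} does not equal it: after division by $(X-1)^2$, the integral expression tends to $1/2$ as $X\to1$, whereas \eqref{eq:Pi} tends to $1/(2+2\varepsilon)$. The slip does not affect the theorem.} In both cases $V=V_1+V_2$ is a strict CLF on $\{X,Y>0\}$, with
\begin{equation}
\label{eq:Vdot}
\dot V=-a\varepsilon(Y-1)^2-(X-1)\left(1-X^{-\alpha}\right).
\end{equation}
\end{theorem}

\begin{proof}
In both cases,
\begin{equation}
\label{eq:split}
V_2=\tfrac{1}{\varepsilon}\Psi(A)+\Psi(AX)+\Psi(AY).
\end{equation}
In case (P) this is the definition, since $AX=1$. In case (S) we have $1/\alpha=1+1/\varepsilon$, so \eqref{eq:Pi} reads $\Pi=\frac1\varepsilon(A-1)+(AX-1)$, and the logarithms of the first two terms in \eqref{eq:split} cancel because $A^{1/\varepsilon}AX=1$. Thus $V$ is a positive combination of Volterra terms, and it is positive definite and radially unbounded.

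By \eqref{eq:cl} and \eqref{eq:rates}, either $AX$ has growth rate $1-Y$ (case (S)) or $AX-1\equiv0$ (case (P)). Either way, \eqref{eq:rule} gives
\begin{align}
\dot V_2&=(A-1)(Y-1)+(AX-1)(1-Y)\nonumber\\
&\qquad+(AY-1)(X-1)\nonumber\\
&=(X-1)(A-1).
\label{eq:V2dot}
\end{align}
Adding \eqref{eq:V1dot} yields \eqref{eq:Vdot}, which is negative definite by \eqref{eq:sign}.
\end{proof}

The identity \eqref{eq:V2dot} has a plain meaning. The growth rate of $A$ is $U-1$, so multiplying by $A$ gives back what the feedback has taken. In case (S), $AX$ and $AY$ therefore have the open-loop growth rates $1-Y$ and $X-1$. Write
\[
\begin{aligned}
AX-1&=A(X-1)+(A-1),\\
AY-1&=A(Y-1)+(A-1).
\end{aligned}
\]
In \eqref{eq:V2dot}, the parts $A(X-1)$ and $A(Y-1)$ cancel exactly as in Volterra's conservation law. What remains is $A-1$ times $(Y-1)+(1-Y)+(X-1)$.

In case (P) even this computation can be skipped. The pair $(Z,A)=(Y/X,1/X)$ satisfies
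\begin{equation}
\frac{\dot Z}{Z}=X(1-A),\qquad \frac{\dot A}{A}=X(Z-A),
\end{equation}
which is the closed loop itself, with its speed multiplied by $X$. Since $V_2=V_1(Z,A)$, formula \eqref{eq:V1dot} gives $\dot V_2=-X(A-1)^2$ at once. The two halves of $V$ are the same function in two coordinate systems. This is the cyclic symmetry of the three-species hypercycle \cite{ES}, seen through Hofbauer's correspondence between replicator and Lotka--Volterra equations \cite{Hof}.

\section{CLF Without a Crossterm Canceler}
\label{sec:short}

Theorem~\ref{thm:main} keeps the functions of \cite{K}. If the aim is an explicit strict CLF for the same feedbacks, less is enough. Take the non-strict function $E(X,Y)=\frac1a\Psi(X)+\Psi(Y)$ and add its own value at $(X,Z)$.

\begin{theorem}
\label{thm:short}
For all $a,\varepsilon>0$, the function
\begin{equation}
\label{eq:W}
W=\frac{2}{a}\Psi(X)+\Psi(Y)+\Psi\!\left(\frac{Y}{X^{\varepsilon/a}}\right)
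\end{equation}
is strict for \eqref{eq:cl} on $\{X,Y>0\}$. In particular, it is a strict CLF in cases (P) and (S).
\end{theorem}

\begin{proof}
As a positive combination of Volterra terms, $W$ is positive definite and radially unbounded. By \eqref{eq:cl}, \eqref{eq:rule}, and \eqref{eq:rates},
\begin{align}
\dot W&=(X-1)\bigl[2(1-Y)+(Y-1)+(Z-1)\bigr]\nonumber\\
&\qquad-\varepsilon(Y-1)^2\nonumber\\
&=Y(X-1)(A-1)-\varepsilon(Y-1)^2,
\end{align}
which is negative definite by \eqref{eq:sign}.
\end{proof}

The prey dissipation of $W$ is that of $V$ multiplied by $Y$. It is weaker when the predator is scarce and stronger when the predator is abundant.

The proof makes no real use of the exponential nature of the model. In the variables $x=\ln X$, $y=\ln Y$, the loop \eqref{eq:cl} is
\begin{equation}
\dot x=-g(y),\qquad \dot y=f(x)-\alpha g(y),
\end{equation}
with $f(x)={\rm e}^x-1$ and $g(y)=a({\rm e}^y-1)$. For any continuous $f$ and $g$, the function $2\int_0^x f+\int_0^y g+\int_0^{y-\alpha x}g$ has the derivative
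\begin{equation}
-\alpha g(y)^2-f(x)\bigl[g(y)-g(y-\alpha x)\bigr].
\end{equation}
This is negative definite as soon as $\alpha>0$, $xf(x)>0$ for $x\neq0$, and $g$ is strictly increasing with $g(0)=0$. For linear $g$ it is the Li\'enard device mentioned in the Introduction.

\section{Bonus: Other Prey Terms and Other Feedbacks}
\label{sec:bonus}

\subsection{All Admissible Prey Terms}

The two constructions pair $\Psi(Z)$ with different functions of the prey, $\Pi(X)$ and $\Psi(X)/a$. These are the two ends of the whole range of choices.

\begin{theorem}
\label{thm:all}
Let $a,\varepsilon>0$, and let $F\in C^1(0,\infty)$ with $F(1)=0$. The derivative of $F(X)+\Psi(Z)$ along \eqref{eq:cl} is nonpositive on $\{X,Y>0\}$ if and only if
\begin{equation}
\label{eq:range}
X^{-\alpha}(X-1)\le aXF'(X)\le X-1
\end{equation}
for all $X>0$. For every such $F$, the function $V_1+F(X)+\Psi(Z)$ is strict for \eqref{eq:cl}.
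\end{theorem}

\begin{proof}
With $h=aXF'(X)$, the derivative $h(1-Y)+(X-1)(AY-1)$ equals
\begin{equation}
\label{eq:affine}
\bigl[h-(X-1)\bigr]+Y\bigl[A(X-1)-h\bigr].
\end{equation}
The brackets depend only on $X$. Hence \eqref{eq:affine} is nonpositive for all $Y>0$ exactly when both brackets are nonpositive, which is \eqref{eq:range}.

Assume \eqref{eq:range}. The brackets add up to $(X-1)(A-1)$, so for $X\ne1$ at least one is negative, and so is \eqref{eq:affine}. Together with \eqref{eq:V1dot}, this makes the derivative of $V_1+F(X)+\Psi(Z)$ negative definite. Both bounds in \eqref{eq:range} have the sign of $X-1$, so $F\ge0$. Positive definiteness and radial unboundedness are then inherited from $V_1$.
\end{proof}

The choice $F=\Pi$ annihilates the second bracket in \eqref{eq:affine}, as \eqref{eq:V2dot} shows. The choice $F=\Psi/a$ annihilates the first.

\subsection{Backstepping and Forwarding}

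For completeness we derive the other two theorems of \cite{K} from \eqref{eq:rule}. We claim no further simplification for them. Both concern \eqref{eq:P}, so $A=1/X$ and $Z=Y/X$.

Replacing $U=Y$ by an arbitrary input adds $Y-U$ to the growth rate of $Z$ and leaves that of $A$ unchanged. Hence $V_2=\Psi(A)+\Psi(Z)$ satisfies, by \eqref{eq:V2dot},
\begin{equation}
\dot V_2=-\frac{(X-1)^2}{X}+(Z-1)(Y-U).
\end{equation}
The positive feedback $U=YZ=Y^2/X$ turns the last term into $-Y(Z-1)^2$. Since $(A,Z)$ are global coordinates on the quadrant, $V_2$ is positive definite and radially unbounded. So $(1,1)$ is globally asymptotically stable on $\{X,Y>0\}$, which is \cite[Thm.~4]{K}.

Next let $R=X/Y$ and $U=X+Y-R$, a feedback that is not everywhere positive. The growth rates of $R$ and $Y$ are $1-R$ and $R-Y$. Since $(R,Y)$ are global coordinates too, $\Psi(R)+\Psi(Y)$ is positive definite and radially unbounded. Its derivative
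\begin{equation}
-(R-1)^2+(R-1)(Y-1)-(Y-1)^2
\end{equation}
is negative definite, which is \cite[Thm.~3]{K}.

\section{Conclusions}

The two strictification theorems of \cite{K} follow from the rule \eqref{eq:rule} and the monotonicity of a power of $X$.

\textbf{The proof.} It has two steps.
\begin{itemize}
\item \underline{Step 1.} Multiply the triple $(1,X,Y)$ by the factor $A=X^{-\alpha}$, whose growth rate is the excess harvesting $U-1$.
\item \underline{Step 2.} Add up the Volterra terms of the three products, with weights $1/\varepsilon$, $1$, $1$. The sum is the second function of \cite{K}, and its derivative is $(X-1)(A-1)$.
\end{itemize}

\textbf{The design.} For the loops \eqref{eq:cl}, exact cancellation of the crossterm is one extreme of the range \eqref{eq:range}. At the other extreme no new function has to be found, and the strict CLF is the Volterra energy taken twice.

\end{document}
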